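# Independent UCB Learners Can Play Dominated Actions Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper confidence bound (UCB) algorithms are a standard way to learn prices and bids from payoff feedback, and several of them often act in one market. Many learning rules provably reach the equilibrium of every game solvable by iterated strict dominance. For UCB with noisy payoffs this question has remained open, and we answer it in the negative. We give an open set of dominance-solvable $3\times3$ games in which, with positive probability, two UCB learners play the equilibrium only finitely often, although it is the best outcome for both. We then show that any profile of any finite game can be locked in for all but $O(\log t)$ rounds by adding two UCB learners who change none of the original players' preferences. Both results hold for every level of independent Gaussian noise and all exploration constants. For games with three actions per player and the target listed last, the probability of lock-in under noise-calibrated UCB tends to one as the noise vanishes.

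## 1 Introduction

*Independent learning* is the setting in which each player of a repeated game runs a single-agent algorithm and sees only its own payoffs. A basic test of such an algorithm is its behavior in *dominance-solvable games*, where repeatedly deleting strictly dominated actions leaves one profile. Adaptive learners in the sense of Milgrom and Roberts pass this test [1], and so do mean-based bandit algorithms [2, 3].

UCB [4] is not covered by these guarantees. With noise-free payoffs, two UCB learners can synchronize their experiments and sustain prices above the competitive level [5, 6]. In simulations the effect weakens when payoffs are noisy or the learners differ [2, 5]. This suggests that independent noise eventually breaks the synchrony, after which UCB's perpetual exploration should expose every dominated action.

To our knowledge, it has not been settled whether independent UCB learners with noisy payoffs converge in dominance-solvable games.

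### 1.1 Our Contributions

We show that they need not converge, even in empirical frequency.

- **Two players suffice (Theorem 1).** In an open set of $3\times3$ games, with positive probability, the learners abandon the equilibrium forever. Each plays a strictly dominated action in a constant fraction of the rounds.
- **Any outcome can be made permanent (Theorem 2).** Given a game and a target profile, we add two players with two actions each. With positive probability, the original players then play the target in all but $O(\log t)$ of the first $t$ rounds. This yields dominance-solvable games in which every player permanently earns more than at equilibrium.
- **The failure can be typical (Theorem 2(b)).** For games with three actions per player and the target listed last, lock-in from the usual initialization has probability tending to one at high signal-to-noise ratio.

The results survive small changes of the payoffs, and the players may use different exploration constants.

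### 1.2 Related Work

The closest results are the analyses of UCB collusion by Hansen, Misra and Pai [5] and by Douglas, Provost and Sundararajan [6]. Their proofs concern two-action games with noise-free payoffs. Bichler, Durmann and Oberlechner [2] and Nisan and Zerah [3] prove that broad classes of learners avoid dominated actions. Wu, Xu and Yao [7] show that several no-regret algorithms can need exponential time to eliminate them.

Dominated actions are known to survive under specially designed no-regret algorithms [8] and under certain cycling population dynamics [9]. Our results concern unmodified UCB.

Our proofs use three earlier ideas. Cycles of geometrically growing length go back to Shapley's example for fictitious play [10]. Keeping an action while it beats an aspiration level is the subject of aspiration learning [11]. Sinking the rival indices during low rewards, and then holding a target's index above them, is the attack of Xu, Kumar and Abernethy [12], extended to ranking in [13]. Those attacks are run by an adversary for a known horizon. Zimmert and Seldin [14] observed experimentally that UCB also suffers when all means shift together. In our games the fluctuations come from other UCB learners, and the trap must hold for all time.

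## 2 Setting

### 2.1 Dominance-Solvable Games

A finite game gives each player $i$ an ordered list of at least two actions and a mean payoff $u_i(a)$ for each profile $a$. An action is *strictly dominated* if another action of the same player pays more against every choice of the others.

The game is *dominance solvable* if iterated deletion of such actions leaves a single profile. That profile is then the unique Nash equilibrium. Two games are *within $\varepsilon$* if all corresponding payoffs differ by at most $\varepsilon$. Dominance solvability and the equilibrium are preserved for small $\varepsilon$.

### 2.2 UCB with Bandit Feedback

When player $i$ uses action $b$ for the $n$th time and the profile is $a$, it observes $u_i(a)+\sigma\xi_{i,b,n}$. The variables $\xi_{i,b,n}$ are independent standard Gaussians.

Let $N_b(t)$ and $M_b(t)$ be the count and empirical mean of $b$ after $t$ rounds, with the player suppressed from the notation. Each player first tries its actions once, in the listed order. Afterwards, in round $t+1$, it maximizes

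$$U_b(t)=M_b(t)+c_i\sqrt{\frac{\ln t}{N_b(t)}},$$

with ties going to the earlier action. We call this the *cold start*. UCB1 has $c_i=\sqrt2$, and the usual calibration to the noise takes $c_i$ proportional to $\sigma$.

## 3 Self-Sustaining Traps for UCB

Both constructions use an oscillator. Once all counts are large, the indices of a player's unused actions barely move. Call the largest of them the player's *level* $m$. The player keeps its current action until that action's mean falls back to $m$. Hence $\tau$ rounds at payoff $w>m$ are followed by about $\tau(w-m)/(l+m)$ rounds at payoff $-l<m$ before it switches.

If each switch turns the opponent from a winner into a loser, the two players cycle. When the phases lengthen geometrically, the errors caused by noise are summable and the cycle persists.

### 3.1 Trapping Two Players

#### 3.1.1 The Game: Skeleton and Details

Let $G$ be the symmetric game with the following payoffs.

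| own action | against $A$ | against $B$ | against $E$ |
|---|---|---|---|
| $A$ | $-9$ | $-1$ | $2$ |
| $B$ | $8$ | $-1$ | $-1$ |
| $E$ | $-8$ | $1$ | $9$ |

Action $E$ strictly dominates $A$, and it strictly dominates $B$ once $A$ is deleted. The equilibrium $(E,E)$ gives both players their highest payoff. With levels near zero, play follows the cycle

$$(B,A)\to(B,E)\to(A,E)\to(A,B)\to(E,B)\to(E,A)\to(B,A).\tag{1}$$

A player who leaves $B$ while the opponent plays $E$ would be satisfied by either $A$ or $E$. The phase lengths keep the count of $A$ small, so its bonus grows faster and it is always tried first. Thus the exploration bonus itself keeps the equilibrium from being sampled.

#### 3.1.2 Theoretical Analysis

**Theorem 1.** *There is $\varepsilon>0$ such that the following holds in every game within $\varepsilon$ of $G$, for all $\sigma,c_1,c_2>0$. With positive probability, $(E,E)$ is played only finitely often and each player has*

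$$\liminf_{t\to\infty}N_A(t)/t\ge 1/50 .$$

Appendix B.1 contains the proof.

### 3.2 Locking In an Arbitrary Profile

#### 3.2.1 The Extension: Skeleton and Details

Let $\Gamma$ be any finite game with payoffs $u_i\in[0,1]$, and let $a^*$ be any profile. We call $a_i^*$ the *target* of player $i$, and its other actions *rivals*.

The game $\Gamma^+$ has two more players, $P$ and $Q$, each with the action list $(0,1)$. A round is *matched* if $P$ and $Q$ choose the same action. An original player receives $u_i(a)$ in matched rounds and $u_i(a)+30$ in the others. The payoffs of $(P,Q)$ depend on the original players' profile $a$ as follows.

| actions of $(P,Q)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $a=a^*$ | $3,-1$ | $-1,3$ | $-1,3$ | $3,-1$ |
| $a\ne a^*$, all actions in $a$ listed first | $20,0$ | $-3,1$ | $21,-3$ | $-2,-2$ |
| any other $a$ | $-2,-2$ | $1,-3$ | $-3,2$ | $0,1$ |

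The added term changes no original player's preferences. In each of the last two rows, $P$ and $Q$ have strictly dominant actions, and these are matched. So if $\Gamma$ is dominance solvable with an equilibrium other than $a^*$, then $\Gamma^+$ is dominance solvable. Its equilibrium pays at most $1$ to each original player and $-2$ to $P$ and $Q$.

While $a^*$ is played, $P$ and $Q$ oscillate. A target's index falls during matched phases and rises during the others. Rivals are therefore sampled only in matched rounds, where every action pays little.

#### 3.2.2 Theoretical Analysis

Let $\mathcal L$ be the event that both of the following hold:

- The original players play $a^*$ in all but $O(\log t)$ of the first $t$ rounds, as $t\to\infty$.
- The lower limit of the average payoff is at least $5/2$ for each original player, and at least $-1/2$ for $P$ and $Q$.

**Theorem 2.** *For every $\Gamma$ and $a^*$ there is $\varepsilon>0$ such that the following holds in every game within $\varepsilon$ of $\Gamma^+$.*

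*(a) $\Pr(\mathcal L)>0$ for all $\sigma>0$ and all positive exploration constants.*

*(b) Suppose that every original player has three actions and lists its target last. If all $c_i\le\kappa\sigma$ for a fixed $\kappa$, then $\Pr(\mathcal L)\to1$ as $\sigma\to0$.*

Appendix B.2 contains the proof.

With one original player, part (a) gives a dominance-solvable $2\times2\times2$ game in which a strictly dominant action is played only $O(\log t)$ times. Part (b) applies, for example, when $\Gamma$ is an oligopoly with three prices listed in increasing order and $a^*$ is the profile of highest prices.

## 4 Conclusions

Independent noise and unending exploration do not make UCB learners eliminate dominated actions. The learners can generate fluctuations that bias one another's samples forever.

The probabilities in Theorems 1 and 2(a) are shown only to be positive, and may be very small. The high-probability statement uses small noise and a fixed initialization order. A high-probability example with two players, and a description of the games in which UCB does converge, are left open.

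## A Tools for Cycling Learners

### A.1 Definitions

**Warm starts.** The time, counts and means form a Markov chain. A *warm start* runs this chain from a prescribed, possibly random, state at time $t_0$, with fresh noise.

**Noise.** Fix $\Lambda\ge\max\{1,3\sigma,\max_i c_i\}$. Let $\mathcal G(t_0)$ be the event that, for all $t\ge t_0$, all $(i,b)$ and all $0\le n<n+k\le t$,

$$\Big|\sigma\sum_{j=n+1}^{n+k}\xi_{i,b,j}\Big|\le\Lambda\sqrt{k\ln t}.$$

The Gaussian tail bound and a union bound give

$$1-\Pr(\mathcal G(t_0))=O\Big(\sum_{t\ge t_0}t^{\,2-\Lambda^2/(2\sigma^2)}\Big).\tag{2}$$

This tends to zero as $t_0\to\infty$. It also tends to zero as $\sigma\to0$ with $\Lambda=1$ and $t_0=2$.

**Cycling players.** Consider two UCB players. Assign to each pair of their actions *nominal payoffs* with absolute values in $[0.9,10]$. Assume the following for some constant $\Lambda'$.

> **(R)** For every $t>t_0$, over any $k$ consecutive uses of an action in rounds $t_0+1,\dots,t$, the sum of the observations differs from the sum of the nominal payoffs by at most $\Lambda'\sqrt k\ln t$.

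Unless stated otherwise, implied constants depend only on $\Lambda$, $\Lambda'$ and the size of the game, and $t_0$ is large in terms of them.

**Checkpoints.** Consider a profile $z$ in which one player, the *loser*, plays $x$ with nominal payoff $-l<0$. The other, the *winner*, plays $x'$ with nominal payoff $w>0$. All their other actions are *idle*.

A player's *level* is its largest idle index. Its *spread* is its largest idle index minus its smallest. Write $m_L,m_W$ for the two levels at time $t$, and let $\delta=10^{-4}$. Time $t$ is a *checkpoint for $z$* if:

- **(C1)** All counts of both players are at least $\delta t$, and $|m_L|,|m_W|\le1/2$.
- **(C2)** Both spreads are at most $t^{-2/5}$.
- **(C3)** $t^{-3/8}\le U_{x'}(t)-m_W\le t^{-1/4}$.
- **(C4)** The *predicted length* $\tau=N_x(t)(U_x(t)-m_L)/(l+m_L)$ lies in $[\delta t,t/\delta]$.

### A.2 Basic Lemmas

The proofs of all lemmas are in Appendix C.

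**Lemma 1.** *Fix counts, all at least $2$, that sum to $t_0$ for each player. Fix a bounded Borel set of mean vectors with positive Lebesgue measure. From the cold start, with positive probability, the state at time $t_0$ has these counts and has its means in this set.*

By the Markov property, an event that has positive probability under a warm start with these counts and means uniform in a box also has positive probability from the cold start.

**Lemma 2.** *Assume (R), and let $t\ge t_0$ be a checkpoint for $z$. Let $s\ge t$ be the first time at which $U_x(s)$ is at most the loser's largest idle index. Then $z$ is played in rounds $t+1,\dots,s$, and $s=t+\tau+O(t^{3/5})$.*

We call these rounds a *phase*. The next lemma describes the switch that follows.

**Lemma 3.** *In Lemma 2, let $y$ be an idle action of the loser, and let $z'$ be obtained from $z$ by replacing $x$ with $y$. Suppose that at $z'$ the old loser has positive nominal payoff and the old winner has nominal payoff $-l'<0$. Put $\lambda=U_y(s)$. Suppose that*

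$$U_b(s)\le\lambda-t^{-2/3}\tag{3}$$

*for every action $b\ne y$ of the loser with positive nominal payoff against $x'$. Then, with $t'=s+\lceil t^{2/3}\rceil$:*

*(i) In rounds $s+1,\dots,t'$ the old winner plays $x'$, and no action covered by (3) is played.*

*(ii) Every action $b\ne y$ of the old loser has $U_b(t')=\min\{U_b(s),\lambda\}+O(t^{-3/4})$. Moreover, $U_x(t')=\lambda+O(t^{-3/4})$.*

*(iii) Condition (C3) holds for $z'$ at time $t'$, each level has moved by $O(t^{-2/5})$ since time $t$, and the new predicted length is*

$$\tau'=\frac{w-m_W}{l'+m_W}\,\tau+O(t^{3/4}).\tag{4}$$

## B Key Proofs

### B.1 Proof of Theorem 1

Here the nominal payoffs are the true mean payoffs, so $\mathcal G(t_0)$ implies (R). Constants may also depend on $c_1,c_2$. Call a checkpoint $t$ for $(B,A)$ *regular* if:

- Both levels are at most $\varepsilon$ in absolute value.
- The vector $(N_A,N_B,N_E)/\tau$ is coordinatewise within $0.1$ of $(1,3,6)$ for the row player, and of $(1,6,3)$ for the column player.
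- The row spread is at most $t^{-2/3}$, and the column spread is at most $t^{-4/9}$.

**Lemma 4.** *There is an absolute $\varepsilon>0$ such that the following holds on $\mathcal G(t_0)$ in every game within $\varepsilon$ of $G$. From a regular checkpoint $t\ge t_0$, play goes once around (1) and reaches a checkpoint $t^+\in[3t,5t]$ for $(B,A)$. This checkpoint is regular, except that the levels may have moved by $O(t^{-2/5})$. In between, $(E,E)$ is not played, and both players have $N_A(r)\ge r/50$ at every time $r$.*

*Proof of Theorem 1.* Let $q$ be a large integer and $t_0=10q$. Give the players the counts $q(1,3,6)$ and $q(1,6,3)$. Choose the means so that all idle indices are $0$, the row player's index of $B$ is $t_0^{-1/3}$, and $\tau=q$. Every state in a small box around these means is a regular checkpoint with levels at most $\varepsilon/2$ in absolute value.

On $\mathcal G(t_0)$, apply Lemma 4 repeatedly. The levels move in total by

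$$\sum_{j\ge0}O\big((3^jt_0)^{-2/5}\big)\le\varepsilon/2,$$

so the lemma applies forever. By (2), the conclusion of the theorem has probability tending to one, as $q\to\infty$, from every state in the box. Lemma 1 gives positive probability from the cold start. ∎

### B.2 Proof of Theorem 2

Take $\varepsilon\le1/100$. The cycling players are $P$ and $Q$, and their nominal payoffs are their mean payoffs at $a^*$. For an original player, let $Y_i=M_{a_i^*}-u_i(a^*)$, where $u_i$ is the payoff in $\Gamma$. A *launch state* at time $t_0$ satisfies the following.

- Time $t_0$ is a checkpoint of $P,Q$ for a matched profile, with $t_0<\tau<4t_0$.
- Their counts exceed $t_0/100$, and their levels are below $1/6$ in absolute value.
- Each $Y_i$ lies in $(16,28)$, and each rival has count at most $2$ and mean below $2$.

Let $K(t)=16\Lambda^2\ln t$. In the *capped run*, a rival $b$ is unavailable in round $t+1>t_0$ whenever $N_b(t)\ge K(t)$. We analyze this run and then show that the cap never changes a decision. Write $\mathcal G$ for $\mathcal G(t_0)$ under a warm start and for $\mathcal G(2)$ under the cold start.

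**Lemma 5.** *On $\mathcal G$, the capped run from a launch state passes through checkpoints $t_0<t_1<\cdots$ generated by Lemmas 2 and 3. They are matched for even $k$ and unmatched for odd $k$, and $1.9\le t_{k+1}/t_k\le5.1$. At each of them $t_k\le\tau_k\le4t_k$, and*

$$Y_i\in[16,28]\quad(k\text{ even}),\qquad Y_i\in[3,15]\quad(k\text{ odd}).$$

*At all times $t\ge t_0$, every target has mean at least $2.9$, and all means of $P$ and $Q$ are at least $-1/4$.*

The danger is that a rival is sampled just as a matched phase ends. To exclude this, write the total of the observations of a rival $b$ at count $n$ as $\mu+X_b(n)$. Here $\mu$ is a sum of at most $n$ entries of its player's payoff table. The term $X_b(n)$ is the accumulated noise, together with the initial total in a warm start.

At a matched checkpoint $t$, let $\underline u_i$ be player $i$'s mean payoff when $a^*$ and the checkpoint's profile are played. Define

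$$T=t+\tau,\qquad \gamma_i=\frac{tM_{a_i^*}(t)+\tau\underline u_i}{T},\qquad V_b(n,\mu)=\frac{\mu+X_b(n)}{n}+c_i\sqrt{\frac{\ln T}{n}}.$$

Thus $\gamma_i$ predicts the target's index at the end of the phase, and the $V_b(n,\mu)$ are the possible indices of $b$ at that time. Call $t$ *clear* if

$$|V_b(n,\mu)-\gamma_i|>t^{-1/5}$$

for every original player $i$, each of its rivals $b$, all $N_b(t)\le n\le K(6t)+1$, and all such sums $\mu$.

**Lemma 6.** *In Lemma 5, let $\theta\ge t_0$. Suppose that no rival is played in rounds $t_0+1,\dots,\theta$, and that every matched checkpoint $t_k$ with $t_{k+2}>\theta$ is clear. Then after $t_0$ rivals are played only in matched rounds, and the cap never changes a decision.*

**Lemma 7.** *Consider either the cold start, with $t_0$ a stopping time determined by the actions, or a warm start with fixed counts and independent means in which the rivals' totals are uniform on $[0,1]$. For $R\ge2$, the probability that the hypotheses of Lemma 5 hold and some matched checkpoint $t_k\ge R$ is not clear is $O(\max\{1,\sigma^{-1}\}R^{-1/6})$.*

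The last lemma shows that small noise leads from the cold start to a launch state.

**Lemma 8.** *Suppose that every original player has three actions and lists its target last. For every $t_{\min}$ there are $t_{\max}$ and $\eta>0$ with the following property. Suppose that $\varepsilon\le\eta$, that $c_i\sqrt{\ln t_{\max}}\le\eta$ for all $i$, and that $|\sigma\xi_{i,b,n}|\le\eta$ for all $i,b$ and $n\le t_{\max}$. Then the cold start reaches a launch state at a stopping time $t_0\in[t_{\min},t_{\max}]$ determined by the actions.*

*Proof of Theorem 2.* When Lemma 6 applies, the true run equals the capped run. Each rival then has count at most $K(t)+1$, and Lemma 5 bounds the average observations from below. Average observations and average payoffs differ by $o(1)$ almost surely. Hence $\mathcal L$ holds.

*(a)* Let $t_0$ be large and even. Give each action of $P$ and $Q$ the count $t_0/2$, and give each rival the count $2$. For the profile $(1,1)$, choose idle indices $0$, a winner's index $t_0^{-1/3}$, $\tau=2t_0$, and $Y_i=22$.

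Draw these means uniformly from a small box around the chosen values, and draw the rivals' totals uniformly from $[0,1]$. Every resulting state is a launch state. By (2) and Lemma 7, Lemma 6 applies with $\theta=t_0$ with probability tending to one as $t_0\to\infty$. Now apply Lemma 1.

*(b)* For small $\sigma$ we may take $\Lambda=1$. The threshold $t_{\min}$ needed in Lemmas 5 and 6 is then independent of $\sigma$. Take $t_{\max}$ and $\eta$ from Lemma 8, and require $\varepsilon\le\eta$. As $\sigma\to0$, the hypotheses of Lemma 8 and the event $\mathcal G(2)$ hold with probability tending to one.

Put $\theta=\lfloor\exp(1/(4\kappa^2\sigma^2))\rfloor$. Up to time $\theta$, a rival that has not been used since $t_0$ has index at most $2+\kappa\sigma\sqrt{\ln\theta}\le2.5$. This is below its target's index, so no rival is played in rounds $t_0+1,\dots,\theta$.

Lemma 6 therefore needs only the matched checkpoints $t_k\ge\theta/27$ to be clear. By Lemma 7, this fails with probability $O(\sigma^{-1}\theta^{-1/6})$, which tends to zero. ∎

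## C Additional Proofs

### C.1 Proof of Lemma 1

For each player, assign numbers $L_1>L_2>\cdots$ to its actions in the listed order. Make consecutive numbers differ by more than $2+c_i\sqrt{\ln t_0}$. Make the smallest exceed every prescribed mean by more than the same amount.

Consider arrays in which all observations of the $j$th action, except its last, lie within $1$ of $L_j$, and the last observations put the mean vector in the prescribed set. On such an array, after its initial rounds, each player uses its first action until the prescribed count is reached, then its second, and so on.

These arrays have positive Lebesgue measure by Fubini's theorem. The observations of the first $t_0$ rounds have an everywhere positive joint density, which proves the claim. ∎

### C.2 Proof of Lemma 2

All times and counts below are $\Theta(t)$, so every bonus is $O(\sqrt{\ln t/t})$. Hence $N_b(U_b-m)$ is the sum of (observation $-\,m$) over the uses of $b$, up to $O(\sqrt{t\ln t})$.

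Suppose $z$ has been played in rounds $t+1,\dots,t+k$, where $k\le2\tau$. By (R), at time $t+k$,

$$\begin{aligned}N_x(U_x-m_L)&=(l+m_L)(\tau-k)+O(t^{3/5}),\\ N_{x'}(U_{x'}-m_W)&=Z+(w-m_W)k+O(t^{3/5}).\end{aligned}\tag{5}$$

Here $Z$ is the value of the second left side at time $t$. It lies in $[\delta t^{5/8},t^{3/4}]$ by (C1) and (C3).

The largest idle indices stay within $O(t^{-2/5})$ of $m_L$ and $m_W$, which is $O(t^{3/5})$ on the scale of (5). Since $5/8>3/5$ and $w-m_W\ge0.4$, the winner keeps $x'$. Since $l+m_L\ge0.4$, the first line gives $s=t+\tau+O(t^{3/5})$. ∎

### C.3 Proof of Lemma 3

By (5), the winner's index leads its idle indices by $\Omega(1)$ at time $s$. By (R), no index moves by more than $O(t^{-1/3})$ during $[s,t']$. So the winner keeps $x'$.

One round moves an index by $O(\ln t/t)$. Thus $U_x(s)$ is within this distance of the loser's largest idle index. By (C2), all the loser's indices at time $s$ are within $O(t^{-2/5})$ of $\lambda$ and of $m_L$. Its means therefore have absolute value at most $0.6$ throughout $[s,t']$.

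Let $b$ be an action of the loser with nominal payoff $v_b$ against $x'$. Suppose it is used $k$ times between times $r\le r'$ in $[s,t']$. Its mean changes by

$$\frac{k(v_b-M_b(r))+e}{N_b(r')},\qquad |e|\le \frac{k}{10}+O(\ln^2t),$$

by (R) and the AM–GM inequality. Its bonus changes by $O(t^{-5/6}\sqrt{\ln t})$. Since $|v_b|\ge0.9$,

$$U_b(r')-U_b(r)=\operatorname{sign}(v_b)\,\Theta(k/t)+O(t^{-3/4}).\tag{6}$$

In particular, $U_y\ge\lambda-O(t^{-3/4})$ throughout. Every chosen action must have an index at least this large. An action covered by (3) therefore cannot have a first use, which proves (i).

By (6), an action with $v_b<0$ is used $O(t^{3/5})$ times. So $y$ is used $(1-o(1))t^{2/3}$ times, and $U_y(t')=\lambda+\Theta(t^{-1/3})$.

For (ii), fix $b\ne y$. It is either unused or has $v_b<0$, so (6) gives $U_b(t')\le U_b(r)+O(t^{-3/4})$ for all $r\in[s,t']$. Apply this with $r=s$. Apply it again just before the first use of $y$, when $U_b\le U_y=\lambda+O(t^{-3/4})$. This gives the upper bound.

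If $b$ is unused, the lower bound follows from (6). Otherwise its index is at least $\lambda-O(t^{-3/4})$ just before its last use, and moves by $O(t^{-3/4})$ afterwards. The claim for $x$ follows because $U_x(s)\ge\lambda-O(\ln t/t)$.

By (ii), the old loser's new level is $\lambda+O(t^{-3/4})=m_L+O(t^{-2/5})$. The index of $y$ exceeds it by $\Theta(t^{-1/3})$, which gives (C3). The old winner's level changes only through its bonus. Finally, (4) follows from the second line of (5) at $k=s-t$, since the switch changes that quantity by $O(t^{2/3})$. ∎

### C.4 Proof of Lemma 4

We apply Lemmas 2 and 3 to the six phases in turn. Their hypotheses are verified along the way by the following two calculations.

**Lengths and counts.** During the tour, the levels are at most $\varepsilon+o(1)$ in absolute value. The ratios in (4) are therefore $8,\frac18,2,8,\frac18,2$, up to $O(\varepsilon)+o(1)$, with an absolute constant in $O(\varepsilon)$. In units of the initial $\tau$, we obtain this table.

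| profile | length | row counts $(A,B,E)$ at start | column counts at start |
|---|---|---|---|
| $(B,A)$ | 1 | $(1,3,6)$ | $(1,6,3)$ |
| $(B,E)$ | 8 | $(1,4,6)$ | $(2,6,3)$ |
| $(A,E)$ | 1 | $(1,12,6)$ | $(2,6,11)$ |
| $(A,B)$ | 2 | $(2,12,6)$ | $(2,6,12)$ |
| $(E,B)$ | 16 | $(4,12,6)$ | $(2,8,12)$ |
| $(E,A)$ | 2 | $(4,12,22)$ | $(2,24,12)$ |
| $(B,A)$ | 4 | $(4,12,24)$ | $(4,24,12)$ |

The lengths have error $O(\varepsilon)+o(1)$. The counts have error at most $0.1+O(\varepsilon)+o(1)$. For small $\varepsilon$, this gives (C1) and (C4) at every step, and $t^+\in[3t,5t]$. It also gives $N_A(r)/r\ge0.9/41>1/50$.

Dividing the last row by the new predicted length reduces the error to $0.025+O(\varepsilon)+o(1)<0.1$. So the condition on the counts is restored.

**Idle indices.** The index of an action $b$ that stays idle from time $r$ to time $r'$ increases by

$$c_i\big(\sqrt{\ln r'}-\sqrt{\ln r}\big)/\sqrt{N_b}.$$

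Together with Lemma 3(ii), this shows that a spread grows by at most $O(t^{-1/2})$ per step. Thus (C2) holds throughout the tour.

Whenever $A$ is idle, the table shows that its count is at most half that of the other idle action. So in each such phase, $U_A$ gains $\Omega((t\ln t)^{-1/2})$ on the other idle index. Now follow one player through its three switches.

1. *From $A$ to $E$, against $B$.* Only $E$ has positive payoff, so (3) is vacuous. Afterwards $U_A\ge U_B-O(t^{-3/4})$, by Lemma 3(ii).
2. *From $E$ to $B$, against $A$.* Only $B$ has positive payoff. The gain since the previous switch gives $U_A(s)>U_B(s)=\lambda$. Lemma 3(ii) then gives $|U_A-U_E|=O(t^{-3/4})$, which resets the spread.
3. *From $B$ to $A$, against $E$.* The player began its stay at $B$ with spread at most $t^{-2/3}$. The gain since then gives $U_A(s)-U_E(s)=\Omega((t\ln t)^{-1/2})$. Hence (3) holds, and the player does not use $E$.

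The column player makes these switches in the order 1, 2, 3. The row player makes them in the order 3, 1, 2, and regularity supplies the initial spread needed in switch 3.

At time $t^+$ the row spread is $O(t^{-3/4})$ and the column spread is $O(t^{-1/2})$, so both conditions on the spreads are restored. Outside the phases, $(E,E)$ could arise only during switch 3, where it is excluded. ∎

### C.5 Proof of Lemma 5

Because of the cap, the original players deviate from $a^*$ in $O(\ln t)$ of the rounds up to $t$. Each such round changes payoffs by $O(1)$, so (R) holds on $\mathcal G$. Players $P$ and $Q$ have two actions each. Their spreads are therefore zero, and (3) is vacuous.

We argue by induction on $k$, including the claim that the levels are at most $1/5$ in absolute value. Put $\rho_k=\tau_k/t_k\in[1,4]$. The ratio $r_k$ in (4) lies in $[2.3,4.1]$. Hence

$$\frac{t_{k+1}}{t_k}=1+\rho_k+o(1),\qquad \rho_{k+1}=\frac{r_k\rho_k}{1+\rho_k}+o(1)\in[1,4].$$

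The levels move in total by $\sum_kO(t_k^{-2/5})<1/30$, which maintains their bound.

For $k\le2$, the initial counts give (C1). For $k\ge3$, each action was played throughout one of the last three phases, so its count is at least $0.9\,t_{k-3}\ge\delta t_k$.

Up to an error of $\varepsilon+o(1)$, a matched phase sends $Y_i\in[16,28]$ to

$$\frac{Y_i}{1+\rho_k}\in[3.2,14].$$

An unmatched phase sends $Y_i\in[3,15]$ to

$$\frac{Y_i+30\rho_k}{1+\rho_k}\in[16.5,27].$$

This completes the induction.

Between checkpoints, $Y_i$ lies between its two endpoint values up to $o(1)$. So each target's mean is at least $2.9$. The proofs of Lemmas 2 and 3 show that no mean of $P$ or $Q$ falls more than $o(1)$ below that player's level. ∎

### C.6 Proof of Lemma 6

Suppose a rival $b$ has been used only in matched rounds during $(t_0,r]$. Its mean payoff in those rounds is at most $1+\varepsilon$. If $N_b(r)\ge K(r)$, then on $\mathcal G$,

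$$U_b(r)\le2+2\Lambda\sqrt{\frac{\ln r}{N_b(r)}}\le2.5<U_{a_i^*}(r).\tag{7}$$

So the second claim of the lemma follows from the first.

Assume the first claim holds up to a matched checkpoint $t=t_k$. We extend it to $t_{k+2}$. If $t_{k+2}\le\theta$, there is nothing to prove, so suppose $t$ is clear. By Lemma 2, rounds $t+1,\dots,s$ are matched, where $s=T+O(t^{3/5})$.

Only $O(\ln t)$ rounds involve rivals. Hence there is a time $r_0\in[T-t^{3/4},\min\{s,T\})$ such that $a^*$ is played in round $r_0+1$.

Fix a rival $b$ of player $i$. Then $U_b(r_0)\le U_{a_i^*}(r_0)$, by the selection rule if $b$ is available and by (7) if it is not. Let $V$ be the value of $V_b(n,\mu)$ given by the statistics of $b$ at time $r_0$. We have

$$U_b(r_0)=V+O(t^{-1/4}),\qquad U_{a_i^*}(r_0)=\gamma_i+O(t^{-1/4}).$$

Thus $V\le\gamma_i+O(t^{-1/4})$. Since $t$ is clear, this forces $V<\gamma_i-t^{-1/5}$.

Now let $r_0\le r\le t_{k+2}$. As long as $b$ has not been used since $r_0$,

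$$U_b(r)\le V+O\Big(\frac{(r-T)_+}{t\sqrt{\ln t}}\Big).$$

In all but $O(t^{2/3})$ of the rounds between $T$ and $t_{k+2}$, the round is unmatched and $a^*$ is played. In these rounds the target's mean payoff exceeds $\gamma_i$ by at least $14$, by Lemma 5. Therefore

$$U_{a_i^*}(r)\ge\gamma_i+14\,\frac{(r-T)_+}{r}-O(t^{-1/4}).$$

Since $r=O(t)$, the target's index is strictly larger. So $b$ is not played in rounds $r_0+1,\dots,t_{k+2}$. ∎

### C.7 Proof of Lemma 7

By Lemma 5, each interval $[2^j,2^{j+1})$ contains at most one matched checkpoint $t$. Fix $j$, a rival $b$ of player $i$, a count $n\le K(6\cdot2^{j+1})+1$, and a sum $\mu$. We bound the probability that such a checkpoint exists and

$$N_b(t)\le n,\qquad |V_b(n,\mu)-\gamma_i|\le2^{-j/5}.\tag{8}$$

Let $X$ be the last random term of $X_b(n)$. This is $\sigma\xi_{i,b,n}$, or the initial total if $n$ is the initial count of a warm start. It is independent of all other random inputs and has density at most $f=\max\{1,\sigma^{-1}\}$.

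Consider an auxiliary capped run with the same inputs, in which $b$ becomes permanently unavailable once its count is $n$. In that run, $X$ affects only the recorded mean of $b$, which is never consulted again.

The checkpoint $t$ and the values $T,\gamma_i$ are determined by the actions and by the statistics of actions other than $b$, up to time $t$. Compute $T',\gamma_i'$ by the same rule in the auxiliary run, setting both to $2$ if the rule gives no value. These two variables do not depend on $X$.

If $N_b(t)\le n$, the two runs agree up to time $t$. So (8) implies

$$\Big|\frac{\mu+X_b(n)}n+c_i\sqrt{\frac{\ln T'}n}-\gamma_i'\Big|\le2^{-j/5}.$$

Given all inputs other than $X$, this confines $X$ to an interval of length $2n2^{-j/5}$. Its probability is at most $2fn2^{-j/5}$.

There are $O(j)$ choices of $n$. There are at most $(n+1)^D$ choices of $\mu$, where $D$ is the number of profiles. Summing over these choices, over the rivals, and over all $j$ with $2^{j+1}>R$ gives

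$$O\Big(f\sum_j j^{D+2}2^{-j/5}\Big)=O(fR^{-1/6}).\qquad∎$$

### C.8 Proof of Lemma 8

First consider *greedy play* in $\Gamma^+$, with no noise, no bonuses and arbitrary tie-breaking.

Rounds 1 and 2 are matched, so every rival receives a sample of at most $1$. After these rounds, $P$ has means $(20,0)$ and $Q$ has means $(0,1)$. In round 3 the original players try $a^*$, and $(P,Q)$ play $(0,1)$.

Assume for now that $a^*$ continues to be played. Let $d_1,d_2,\dots$ be the lengths of the successive runs of a fixed profile of $(P,Q)$, starting in round 3. Define a player's *surplus* as $N(M-m)$, where $N,M$ belong to its current action and $m$ is its idle mean. A win adds $3-m$ to the surplus, and a loss removes $1+m$. The player stays while the surplus is positive and leaves once it is negative. In particular, $d_1\in\{20,21\}$.

We show by induction that the levels lie in $[-0.1,0]$, that each run's winner starts with surplus in $[0,1]$, and that

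$$3d_j\le d_{j+1}\le4d_j.\tag{9}$$

The winner of run $j$ ends it with surplus $S\in[(3-m)d_j,(3-m)d_j+1]$. It then loses for between $S/(1+m)$ and $S/(1+m)+1$ rounds. Since $d_j\ge20$, this gives (9).

The loser of run $j$ leaves its action $x$ with surplus in $[-1,0]$ and count $N_x\ge d_j+1$. Its level therefore falls by at most $1/N_x$, and the total fall is at most $\sum_j1/d_j\le3/40$. Its new action $y$ has

$$N_y\le1+\sum_{h<j}d_h\le N_x,$$

so its new surplus lies in $[0,1]$. This completes the induction.

Odd runs are unmatched. By (9), they always make up at least a fifth of the rounds since round 3. So every target's mean stays at least $6$, and the original players do keep playing $a^*$.

Now fix a large even $j$. Put $s=2+\sum_{h<j}d_h$ and $t_0=s+\lceil s^{2/3}\rceil$. At time $t_0$, (9) gives the following.

- The ratio $\tau/t_0$ lies in $[2-o(1),3+o(1)]$.
- All counts of $P$ and $Q$ are at least $d_{j-3}\ge d_j/64>t_0/100$.
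- The winner's lead is $\Theta(t_0^{-1/3})$.
- Each $Y_i$ lies in $[22.5,24+o(1)]$.

So this is a launch state, with strict inequalities in the conditions on the means. Moreover, $t_0\ge t_{\min}$, and $t_0$ is bounded by a constant $t_{\max}$ over all ways of breaking ties.

Finally, consider the actual run. Up to time $t_{\max}$, each index is within $3\eta$ of the noise-free, unperturbed mean along the same play. For $P$ and $Q$, these means are rationals with denominators at most $t_{\max}$, so unequal means differ by at least $t_{\max}^{-2}$. For the original players, the target leads by at least $5$.

If $6\eta<t_{\max}^{-2}$, the actual run therefore follows a greedy path. There are finitely many such paths, so for small enough $\eta$ the launch conditions also hold for the actual statistics. ∎
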